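# Grokking by Variation of Constants: A Short Proof of the Gning–Dohmatob Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gning and Dohmatob (2026) determined when a bilinear model with one predictive feature and many nuisance features groks, and how long its plateau lasts. We give a shorter proof of their theorem. One deterministic formula approximates the gradient flow at all times, so no separate analyses of the fast and slow phases are needed. Evaluating this formula at the hitting time of the test target gives one scalar equation, which settles all four regimes of the phase diagram. The argument also weakens their hypothesis at the interpolation edge from $\varepsilon\rho^{-2}\to0$ to $\varepsilon\rho^{-3/2}\to0$, where $\varepsilon$ is the signal strength and $\rho=1-d/n$.

## 1 Introduction

A model groks when it fits its training set long before it predicts well on new data (Power et al., 2022). Gning and Dohmatob (2026), henceforth GD, introduced a model in which this delay can be computed. Their main theorem has four regimes, according to whether weight decay is weak or strong and whether the dimension is below or at the interpolation threshold.

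Their proof uses one approximation for bounded times and another for late times. It connects the two by a different argument in each dimensional regime, and then treats the four cases in turn. We show that these divisions can be removed. Each equation of motion is linear once the other unknown is given, provided the core coefficient is replaced by its reciprocal. Solving both gives a description of the whole trajectory.

**Contributions.**

- *One approximation for all times.* Proposition 1 describes the flow on $[0,\infty)$ with an explicit error. It needs no auxiliary flow with a frozen core and no energy estimate around the slow manifold.
- *One argument for four regimes.* A spectral cutoff rules out all early crossings at once. The test target is then reached when a single ratio $\omega$ is below one, and missed when it is above one.
- *The full theorem under a weaker hypothesis.* We recover the phase diagram and the three detailed statements that make it precise in GD, with the same thresholds and a smaller tracking error. We also prove early fitting of the training set.

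No result of GD is assumed. From random matrix theory we use only the Marchenko–Pastur law and bounds on extreme Gaussian singular values, both of which GD also use.

## 2 The Setup

### 2.1 Data and Model

A label $y$ is uniform on $\{-1,1\}$. Its input is $(\varepsilon y,z)$, where $\varepsilon>0$ and $z\sim\mathcal N(0,I_d)$ is independent of $y$. The model has parameters $u,v\in\mathbb R$ and $w\in\mathbb R^d$, and predicts $\theta y+z^\top w$. We call $\theta=\varepsilon uv$ the core and $w$ the nuisance weights.

### 2.2 Objective and Progress Metrics

Collect $n>d$ independent samples in $Y\in\{-1,1\}^n$ and $Z\in\mathbb R^{n\times d}$. Training is gradient flow on
$$
R=\frac1{2n}\|Zw-(1-\theta)Y\|^2+\frac\lambda2\big(u^2+v^2+\|w\|^2\big),\qquad\lambda\ge0 .
$$
It starts from $u(0)=v(0)$, with $\theta(0)=\theta_0\in(0,1)$ fixed and $w(0)=w_0$. The training and test accuracies are
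$$
\mathcal A_{\rm tr}=\frac1n\#\{i:\theta+y_iz_i^\top w>0\},\qquad \mathcal A_{\rm te}=\Phi(\theta/\|w\|),
$$
where $\Phi$ is the standard normal distribution function.

## 3 Overview of the Gradient Flow

### 3.1 Equations of Motion

Set
$$
B=\frac{Z^\top Z}n,\quad C=B+\lambda I,\quad a=\frac{Z^\top Y}n,\quad \hat w=C^{-1}a,\quad q=1-a^\top\hat w .
$$
Almost surely $C$ is positive definite and $q>0$. The flow exists for all time because $R$ is smooth and nonnegative. It preserves $u=v$ and $\theta>0$, and differentiating $R$ gives
$$
\dot\theta=2\varepsilon(1-\theta-a^\top w)\theta-2\lambda\theta,\qquad \dot w=(1-\theta)a-Cw. \tag{1}
$$

### 3.2 One Approximation for Both Phases

On the slow manifold $w=(1-\theta)\hat w$, the first equation becomes logistic. Accordingly, let $L$ solve
$$
\dot L=(r-kL)L,\quad L(0)=\theta_0,\qquad\text{where } k=2\varepsilon q,\quad r=k-2\lambda,\quad \theta_*=r/k .
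$$
The function $L$ moves monotonically from $\theta_0$ to $(\theta_*)_+\le1$. Hence $0<L<1$ and $|\dot L|\le k+2\lambda$. If $\theta_*>\theta_0$, then
$$
t=\frac1r\log\frac{(\theta_*-\theta_0)L(t)}{\theta_0(\theta_*-L(t))}. \tag{2}
$$

**Proposition 1 (Uniform approximation).** *Let $m$ be the least eigenvalue of $C$. Suppose that $D:=4\varepsilon\|\hat w\|(\|w_0\|+\|\hat w\|)\le1/2$. Then for every $t\ge0$,*
$$
e^{-D}\le\theta(t)/L(t)\le e^D,\qquad |\theta(t)-L(t)|\le2D,
$$
$$
\big\|w(t)-e^{-tC}w_0-(1-L(t))(I-e^{-tC})\hat w\big\|\le\Big(2D+\frac{k+2\lambda}m\Big)\|\hat w\|.
$$
*If also $\theta_*>0$, then $(\theta(t),w(t))\to(\theta_*,(1-\theta_*)\hat w)$ as $t\to\infty$.*

The proof is in Appendix B.1.

## 4 Main Results

### 4.1 Preliminaries

**Scaling limit.** The parameters $d,\varepsilon,\lambda$ depend on $n$. Put
$$
\rho=1-\frac dn,\qquad \ell=\frac1{2\varepsilon\rho},\qquad \beta_n=\frac\lambda{\varepsilon\rho}.
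$$
As in GD, we assume throughout that
$$
\frac dn\to\gamma\in(0,1],\quad n-d\to\infty,\quad \frac\varepsilon\rho\to0,\quad \beta_n=O(1),\quad \|w_0\|=O(1). \tag{3}
$$
Statements involving $\beta$ assume $\beta_n\to\beta$. There are two dimensional regimes.

- **(U) Below interpolation:** $\gamma<1$ and $\beta_n\to\beta$.
- **(E) Interpolation edge:** $\gamma=1$, $\varepsilon\rho^{-3/2}\to0$, and $\beta_n\sqrt{\rho^{-1}-1}\to b\in[0,\infty)$. Here $\beta=0$.

In both regimes $\varepsilon\rho^{-3/2}\to0$. Statements about accuracy targets also use the following condition, which includes the uniform spherical initialization of GD.

- **(I)** The vector $w_0$ is independent of the sample and has a fixed norm $\sigma>0$.

**Hitting times.** For a trajectory $F$, let $T_\delta(F)=\inf\{t\ge0:F(t)\ge\delta\}$, with $\inf\emptyset=\infty$. The displacement from the slow manifold is $e=w-(1-\theta)\hat w$. The entry time is $T^\xi=\inf\{t_0\ge0:\sup_{t\ge t_0}\|e(t)\|\le\xi\}$. We write $\simeq$ when the ratio of two quantities tends to one.

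**The reference curve.** Let $\bar\Theta'=\bar\Theta(1-\beta-\bar\Theta)$ with $\bar\Theta(0)=\theta_0$. This curve tends to $(1-\beta)_+$. It reaches a level $\delta\in(\theta_0,1-\beta)$ at time
$$
H_\delta(\beta)=\frac1{1-\beta}\log\frac{(1-\beta-\theta_0)\delta}{\theta_0(1-\beta-\delta)}.
$$

**The early threshold.** Let $\mu_\gamma$ be the Marchenko–Pastur law. Its density is $\sqrt{(x_+-x)(x-x_-)}/(2\pi\gamma x)$ on $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt\gamma)^2$. With $h_0=1-\theta_0$, define
$$
V(t)=\int\Big[\sigma^2e^{-2tx}+\gamma h_0^2\frac{(1-e^{-tx})^2}x\Big]\mu_\gamma(dx),\qquad
p_{\rm fast}=\sup_{t\ge0}\Phi\Big(\frac{\theta_0}{\sqrt{V(t)}}\Big).
$$
The first term of $V$ is bounded away from zero for $t\le1$, and the second for $t\ge1$. Thus $p_{\rm fast}\in(1/2,1)$.

### 4.2 Delayed Generalization

For a target $p\in(1/2,1)$, let $z_p=\Phi^{-1}(p)$ and define
$$
\Delta_n=\frac1{1+z_p\sqrt{\rho^{-1}-1}},\qquad \delta_{n,p}=1-\Delta_n,\qquad \delta_p=\lim_n\delta_{n,p}.
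$$
At the edge $\delta_p=1$. The regimes are separated by the ratio
$$
\omega=\lim_n\frac{\beta_n}{\Delta_n}=\begin{cases}\beta/(1-\delta_p)&\text{under (U)},\\ z_pb&\text{under (E)}.\end{cases}
$$

**Theorem 2 (Phase diagram of GD).** *Assume (3), (I), and either (U) or (E). Fix $p\in(p_{\rm fast},1)$ and $\xi>0$. Then $\theta(\ell s)$ converges to $\bar\Theta(s)$, and the conclusions of Table 1 hold. Limits are in probability, and infinite hitting times occur with probability tending to one.*

| Regime | Core | Nuisance | $T_p(\mathcal A_{\rm te})$ |
|---|---|---|---|
| (U), $\beta<1-\delta_p$ | $\bar\Theta\to1-\beta>\delta_p$ | $T^\xi=O_{\mathbb P}(1)$ | $\simeq\ell H_{\delta_p}(\beta)$ |
| (U), $\beta>1-\delta_p$ | $\bar\Theta\to(1-\beta)_+<\delta_p$ | $T^\xi=O_{\mathbb P}(1)$ | $\infty$ |
| (E), $b<1/z_p$ | $\bar\Theta\to1$; $T_\delta(\theta)\simeq\ell H_\delta(0)$ for fixed $\delta\in(\theta_0,1)$ | $T^\xi\to\infty$; $T^\xi=O_{\mathbb P}(\rho^{-2}\log\rho^{-1})=o_{\mathbb P}(\ell)$; stationary norm tends to $b$ | $\simeq\frac\ell2\log\rho^{-1}$ |
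| (E), $b>1/z_p$ | as in the previous row | as in the previous row | $\infty$ |

*Table 1. The four regimes. In each of them, every training target below the ceiling $P_\gamma$ of Theorem 3 is reached in time $O_{\mathbb P}(1)$.*

Appendix A gives the detailed statements. The range $p>p_{\rm fast}$ is the one in GD's detailed theorems. Targets below $p_{\rm fast}$ are reached in bounded time, by Theorem 3.

**Sketch of proof.** At times $o(\ell)$ the core has not moved. Discarding the eigenvalues of $C$ near zero can only decrease $\|w\|$, and what remains has an explicit limit. This shows that the test accuracy is at most $p_{\rm fast}+o(1)$ at all such times.

A finite hitting time $T$ is therefore at least of order $\ell$. By then the exponentials in Proposition 1 are negligible, and the equation $\theta(T)=z_p\|w(T)\|$ becomes
$$
1-L(T)\simeq\Delta_n.
$$
Since $(1-\theta_*)/\Delta_n\to\omega$, this is impossible when $\omega>1$. When $\omega<1$, formula (2) gives $T$. The complete proof is in Appendix B.

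### 4.3 What Makes the Proof Shorter?

| Step | Proof in GD | Proof here |
|---|---|---|
| Core | Logarithmic identity and ODE comparison | The same identity, solved explicitly |
| Nuisance | A frozen-core flow, and an energy estimate for $C^{1/2}e$ with a time-dependent rank-one term | One subtraction in the formula for $w$ |
| Early crossings | A grid argument, then an intermediate window in each regime, using the Marchenko–Pastur density near zero at the edge | One spectral cutoff |
| Test hitting time | Four cases, with two different bracketing arguments | One equation at the hitting time |
| Sample estimates | Three inverse-Wishart identities, spherical fourth moments, and several variance bounds | The law of large numbers for $\chi^2$ variables, and one Gaussian variance |
| Training accuracy | Symmetry of frozen margins, then a transfer of signs | Symmetry of the true margins |

## 5 Related Work

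**The theorem and its first proof.** The model, thresholds and phase diagram are due to GD, whose proof is the only earlier one we know. We retain three of their ideas and reprove them: the identity (6) together with stopping at $\theta=2$, the comparison of ridge with unregularized quantities, and the rotational symmetry of the training margins.

**Singular perturbations.** Adding an initial layer to a slow solution is the classical composite approximation of singular perturbation theory. See Hoppensteadt (1966) for unbounded time intervals and Fenichel (1979) for the geometric theory. Proposition 1 has this form. We prove it directly because the dimension grows and the spectral gap may close.

**Solvable learning dynamics.** Ali et al. (2019) analyze least-squares gradient flow through its spectral representation and the Marchenko–Pastur law. Levi et al. (2024) apply these tools to grokking, and Xu et al. (2026) prove grokking for ridge regression. Berthier (2023) uses logarithmic coordinates for diagonal linear networks, whose equations have the same Lotka–Volterra form as the core equation in (1). The $\chi^2$ representation in Lemma 7 is the classical one behind Hotelling's $T^2$ statistic (Muirhead, 1982, Section 3.2).

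## 6 Concluding Remarks

The two dimensional regimes share one mechanism: the test target is reached when the deficit $1-L$ has fallen to about $\Delta_n$. Below interpolation $\Delta_n$ has a positive limit. At the edge it has order $\sqrt\rho$, and exponential decay to that level takes $\frac12\log\rho^{-1}$ units of slow time.

**Limitations and future directions.** Like GD, we exclude the critical case $\omega=1$. We study the early dynamics only under the hypotheses of the main theorem, whereas GD also state a separate early-time result under weaker scaling assumptions. We have not determined whether the plateau formula at the edge holds under $\varepsilon/\rho\to0$ alone.

# Appendix

## A Detailed Theorems

All statements assume (3). Limits as $n\to\infty$ are in probability, and "w.h.p." means with probability tending to one.

### A.1 Early Dynamics

Put $P_\gamma=\Phi\big((\gamma+\theta_0/h_0)/\sqrt{\gamma(1-\gamma)}\big)$ for $\gamma<1$, and $P_1=1$.

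**Theorem 3 (Accuracies at bounded times).** *Assume (I), and either (U) or (E). Then $\mathcal A_{\rm te}(t)\to\Phi(\theta_0/\sqrt{V(t)})$ uniformly on bounded intervals. For each $p'<P_\gamma$, there is a deterministic $t<\infty$ such that $T_{p'}(\mathcal A_{\rm tr})\le t$ w.h.p.*

### A.2 Convergence and Plateau Lengths

**Proposition 4 (Core and nuisance trajectories).**

*(A) We have $q\simeq\rho$, $\|\hat w\|^2\simeq\rho^{-1}-1$, and $\sup_{t\ge0}|\theta(t)-L(t)|=O_{\mathbb P}(\varepsilon/\rho)$. Moreover, $\theta(\ell s)\to\bar\Theta(s)$ uniformly for bounded $s$.*

*(B) Fix $\delta\in(\theta_0,1)$. If $\beta<1-\delta$, then $T_\delta(\theta)\simeq\ell H_\delta(\beta)$. If $\beta=1-\delta$, then $T_\delta(\theta)/\ell\to\infty$. If $\beta>1-\delta$, then $T_\delta(\theta)=\infty$ w.h.p.*

*(C) There are deterministic $K,c>0$ such that w.h.p., for all $t\ge0$,*
$$
\max\big\{\|e(t)\|,\ \|w(t)-(1-L(t))\hat w\|\big\}\le K\rho^{-1/2}e^{-c\rho^2t}+K\varepsilon\rho^{-3/2}. \tag{4}
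$$
*For fixed $s_0>0$, the right side is $O(\varepsilon\rho^{-3/2})$ uniformly in $t\ge s_0\ell$.*

**Corollary 5 (Nuisance relaxation in the two regimes).** *Fix $\xi>0$.*

*Under (U), $T^\xi=O_{\mathbb P}(1)$. Uniformly for $s$ in compact subsets of $(0,\infty)$,*
$$
\|w(\ell s)\|\to W(s):=(1-\bar\Theta(s))\sqrt{\frac\gamma{1-\gamma}},\qquad \mathcal A_{\rm te}(\ell s)\to\Phi\Big(\frac{\bar\Theta(s)}{W(s)}\Big).
$$

*Under (E), $T^\xi\to\infty$ and $T^\xi=O_{\mathbb P}(\rho^{-2}\log\rho^{-1})=o_{\mathbb P}(\ell)$. The flow converges w.h.p., and its limit satisfies $\theta(\infty)\to1$ and $\|w(\infty)\|\to b$.*

**Theorem 6 (Test hitting time).** *Assume (I), and either (U) or (E). Fix $p\in(p_{\rm fast},1)$. If $\omega>1$, then $T_p(\mathcal A_{\rm te})=\infty$ w.h.p. If $\omega<1$, then*
$$
T_p(\mathcal A_{\rm te})\simeq\ell H_{\delta_{n,p}}(\beta_n)\simeq\begin{cases}\ell H_{\delta_p}(\beta)&\text{under (U)},\\[2pt] \frac\ell2\log\rho^{-1}&\text{under (E)}.\end{cases}
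$$

Together these statements give Theorem 2.

## B Proofs of the Main Results

### B.1 Proof of Proposition 1

**The nuisance equation.** For a scalar function $h$, write
$$
J_t[h]=\int_0^th(s)\,Ce^{-(t-s)C}\hat w\,ds .
$$
Variation of constants in (1) gives $w(t)=e^{-tC}w_0+J_t[1-\theta]$. For each eigenvalue $x$ of $C$, the kernel $xe^{-xs}$ on $s\ge0$ has mass one and mean $1/x\le1/m$. Working in an eigenbasis of $C$, we get, for $A,A'\ge0$,
$$
|h(s)|\le A+A'(t-s)\ \text{ on }[0,t]\quad\Longrightarrow\quad\|J_t[h]\|\le(A+A'/m)\|\hat w\|. \tag{5}
$$

**The core equation.** Taking the inner product of the equation for $w$ with $\hat w$ gives
$$
1-\theta-a^\top w=q(1-\theta)+\hat w^\top\dot w. \tag{6}
$$
Thus $\dot\theta=(r+\dot E-k\theta)\theta$, where $E=2\varepsilon\hat w^\top w$. This equation is linear in $1/\theta$, with solution
$$
\frac1{\theta(t)}=\frac{e^{-rt}}{\theta_0}\,e^{E(0)-E(t)}+k\int_0^te^{-r(t-s)}\,e^{E(s)-E(t)}\,ds. \tag{7}
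$$
Both terms are positive, and the same formula with $E=0$ gives $1/L(t)$.

**The estimates.** Up to the first time at which $\theta=2$, we have $|1-\theta|\le1$. On that interval (5) gives $\|w\|\le\|w_0\|+\|\hat w\|$, so $|E(s)-E(t)|\le D$. Then (7) gives $e^{-D}\le\theta/L\le e^D$. Since $e^DL<2$, the level $2$ is never reached and these bounds hold for all $t$. In particular $|\theta-L|\le e^D-1\le2D$.

Since $J_t[1]=(I-e^{-tC})\hat w$, the error in the approximation of $w(t)$ is exactly $J_t[L(t)-\theta(\cdot)]$. Its bound follows from (5) and
$$
|L(t)-\theta(s)|\le2D+(k+2\lambda)(t-s).
$$

**Convergence.** The trajectory $(u,v,w)$ is a bounded gradient flow, so all its limit points are stationary. If $\theta_*>0$, then $\theta\ge e^{-D}\min(\theta_0,\theta_*)>0$ at all times. The only stationary point of (1) with $\theta>0$ is $(\theta_*,(1-\theta_*)\hat w)$. $\square$

### B.2 Sample Estimates

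We use three published facts about an $n\times d$ standard Gaussian matrix $Z$ with $n\ge d$.

1. If $d/n\to\gamma\in(0,1]$, the empirical eigenvalue distribution of $Z^\top Z/n$ converges weakly in probability to $\mu_\gamma$ (Marchenko and Pastur, 1967).
2. For $t>0$, $\ \mathbb P(\|Z\|\ge\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
3. There are absolute constants $K_0,c_0>0$ such that, for $\eta>0$,
$$
\mathbb P\big(s_{\min}(Z)\le\eta(\sqrt n-\sqrt{d-1})\big)\le(K_0\eta)^{n-d+1}+e^{-c_0n}
$$
(Rudelson and Vershynin, 2009, Theorem 1.1).

**Lemma 7.** *Assume (3).*

*(a) For an absolute constant $c>0$, w.h.p. $c\rho^2I\preceq B\preceq C\preceq5I$ and $\|a\|\le\sqrt5$.*

*(b) In probability, $q\simeq\rho$ and $\|\hat w\|^2\simeq\rho^{-1}-1$.*

*(c) Under (I), for all polynomials $\varphi,\psi$, in probability,*
$$
\|\varphi(C)w_0+\psi(C)a\|^2\to\int\big[\sigma^2\varphi(x)^2+\gamma x\psi(x)^2\big]\mu_\gamma(dx). \tag{8}
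$$

*Proof.* (a) Take $t=\sqrt n/10$ and $\eta=1/(2K_0)$ above. Then use $\sqrt n-\sqrt{d-1}\ge\rho\sqrt n/2$, $\lambda\to0$, and $\|a\|^2\le\|B\|$.

(b) For orthogonal $Q,O$, replacing $(Z,Y,w_0)$ by $(QZO,QY,O^\top w_0)$ changes none of the quantities in the lemma. Taking $Q,O$ independent and Haar distributed, we may assume that $Y=\sqrt n\,G/\|G\|$ and, under (I), that $w_0=\sigma g'/\|g'\|$. Here $Z$, $G\in\mathbb R^n$ and $g'\in\mathbb R^d$ are independent and standard Gaussian.

Write $Z=\sqrt n\,UB^{1/2}$ with $U^\top U=I_d$. Then $g=U^\top G$ is standard Gaussian and independent of $Z$, and
$$
a=\frac{B^{1/2}g}{\|G\|},\qquad q_0:=1-a^\top B^{-1}a=\frac{\|G\|^2-\|g\|^2}{\|G\|^2},\qquad \|B^{-1}a\|^2=\frac{\|g\|^2}{\|G\|^2}\cdot\frac{g^\top B^{-1}g}{\|g\|^2}.
$$
The numerator of $q_0$ has law $\chi^2_{n-d}$. By rotational invariance, $g^\top B^{-1}g/\|g\|^2$ has the law of $(B^{-1})_{11}$. This entry is $n$ divided by the squared distance from the first column of $Z$ to the span of the others, so it has law $n/\chi^2_{n-d+1}$. The law of large numbers gives
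$$
q_0\simeq\rho,\qquad\|B^{-1}a\|^2\simeq\frac d{n-d}=\rho^{-1}-1.
$$
By (a), $\lambda\|B^{-1}\|=O_{\mathbb P}(\varepsilon/\rho)\to0$, so $\|\hat w\|\simeq\|B^{-1}a\|$. Also $0\le q-q_0\le\lambda\|B^{-1}a\|^2=O_{\mathbb P}(\varepsilon)=o_{\mathbb P}(\rho)$.

(c) Up to an error of norm $o_{\mathbb P}(1)$, the vector in (8) is
$$
\sigma\varphi(C)g'/\sqrt d+\psi(C)B^{1/2}g/\sqrt n .
$$
Given $Z$, this is centered Gaussian with covariance $\Sigma=\sigma^2\varphi(C)^2/d+B\psi(C)^2/n$. Its squared norm has mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2$. On the event in (a), the variance is $O(1/n)$. The mean tends to the right side of (8) by (a), the Marchenko–Pastur law, and $\lambda\to0$. $\square$

**Reduction to deterministic sequences.** A sequence converges in probability if every subsequence has a further subsequence that converges almost surely to the same limit. By a diagonal argument, every subsequence has a further one along which, almost surely, (a) holds eventually, (b) holds, and (c) holds for all rational polynomials.

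*Until the last step of Section B.5, we fix such a subsequence and such an outcome, and take $n$ large.* Limits proved in this setting hold in probability for the original sequence. Applying the same principle to indicators, inequalities with deterministic constants hold w.h.p.

The norm in (8) is at most $\sigma\|\varphi\|_\infty+\sqrt5\|\psi\|_\infty$, with suprema over $[0,5]$. By Weierstrass approximation, (8) therefore extends to all continuous $\varphi,\psi$. It also remains true if its left side uses functions $\varphi_n\to\varphi$ and $\psi_n\to\psi$ converging uniformly on $[0,5]$.

Lemma 7 gives $\|\hat w\|=O(\rho^{-1/2})$, $D=O(\varepsilon/\rho)$, $k+2\lambda=O(\varepsilon\rho)$ and $m\ge c\rho^2$. Put $\psi_t(x)=(1-e^{-tx})/x$, with $\psi_t(0)=t$. Proposition 1 now says that, uniformly in $t\ge0$ and with deterministic constants,
$$
\boxed{\ \theta(t)=L(t)+O(\varepsilon/\rho),\qquad w(t)=e^{-tC}w_0+(1-L(t))\psi_t(C)a+O(\varepsilon\rho^{-3/2}).\ } \tag{9}
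$$
The logistic curve satisfies
$$
|\dot L|=O(1/\ell),\qquad k\ell=q/\rho\to1,\qquad r\ell=q/\rho-\beta_n,\qquad 1-\theta_*=\beta_n\rho/q. \tag{10}
$$

### B.3 Proofs of Proposition 4 and Corollary 5

**Part (A).** The first three claims are Lemma 7(b) and (9). The last follows from (10) and continuous dependence of the logistic equation on its coefficients.

**Part (B).** Let $T=T_\delta(\theta)$. Along any subsequence on which $T<\infty$, (9) gives $L(T)\to\delta$. Also $\theta_*\to1-\beta$.

- If $\beta>1-\delta$, this contradicts $L\le\max(\theta_0,\theta_*)$. So $T=\infty$ eventually.
- If $\beta=1-\delta$, then (2) gives $T/\ell\to\infty$.
- If $\beta<1-\delta$, then $T$ is finite by (9), since $L(\infty)\to1-\beta>\delta$. Now (2) gives $T/\ell\to H_\delta(\beta)$.

**Part (C).** By (9),
$$
w(t)-(1-L(t))\hat w=e^{-tC}\big(w_0-(1-L(t))\hat w\big)+O(\varepsilon\rho^{-3/2}).
$$
The vector $e(t)$ differs from the left side by $(\theta-L)\hat w=O(\varepsilon\rho^{-3/2})$. This proves (4). For $t\ge s_0\ell$, we have $e^{-c\rho^2t}\le1/(c\rho^2s_0\ell)=O(\varepsilon/\rho)$. $\square$

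**Corollary 5.** Bound (4) gives $T^\xi=O(\rho^{-2}\log(2/\rho))$. Under (U) this is $O(1)$. The two limits follow from (A) and (C), since $W$ is bounded away from zero on compact intervals.

Under (E),
$$
\frac{\rho^{-2}\log\rho^{-1}}\ell=\frac{2\varepsilon}\rho\log\rho^{-1}=O(\varepsilon\rho^{-3/2})\to0 .
$$
At each fixed $t$, (9) shows that $w(t)$ is bounded, while $(1-\theta(t))\|\hat w\|\to\infty$. Hence $\|e(t)\|\to\infty$, and so $T^\xi\to\infty$. Finally, Proposition 1 and (10) give $\theta(\infty)=\theta_*\to1$ and $\|w(\infty)\|=\beta_n(\rho/q)\|\hat w\|\to b$. $\square$

### B.4 Proof of Theorem 6

The next lemma is stated for the fixed outcome of Section B.2, so its times may depend on the data.

**Lemma 8 (No early crossing).** *If $t_n/\ell\to0$ along a subsequence, then along it $\theta(t_n)\to\theta_0$ and $\limsup\mathcal A_{\rm te}(t_n)\le p_{\rm fast}$.*

*Proof.* By (9) and (10), both $L(t_n)$ and $\theta(t_n)$ tend to $\theta_0$. By compactness we may assume that $t_n\to t\in[0,\infty]$. When $t=\infty$, read $e^{-tx}$ as $0$ for $x>0$. Monotone convergence in each term gives $V(\infty)=\lim_{s\to\infty}V(s)$, which may be infinite.

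Let $\chi:[0,5]\to[0,1]$ be continuous and vanish near zero. Then $\chi(x)e^{-t_nx}$ and $\chi(x)\psi_{t_n}(x)$ converge uniformly, even when $t=\infty$. By (8) and (9),
$$
\|w(t_n)\|^2\ge\|\chi(C)w(t_n)\|^2\to\int\chi(x)^2\Big[\sigma^2e^{-2tx}+\gamma h_0^2\frac{(1-e^{-tx})^2}x\Big]\mu_\gamma(dx).
$$
Let $\chi$ increase to $1$ on $(0,5]$. Since $\mu_\gamma$ has no atom at zero,
$$
\liminf\|w(t_n)\|^2\ge V(t)\ge\inf_{0\le s<\infty}V(s).
$$
The claim follows from the definition of $p_{\rm fast}$. $\square$

**The core starts below the threshold.** We have $\theta_0<\delta_p$. At the edge this holds because $\delta_p=1$. Under (U), take $t_n=\sqrt\ell$. By (4), $\|w(t_n)\|\to h_0\sqrt{\gamma/(1-\gamma)}$. Lemma 8 and $p>p_{\rm fast}$ then give $\theta_0<z_ph_0\sqrt{\gamma/(1-\gamma)}$, which is the claim.

**The equation at the hitting time.** Let $T=T_p(\mathcal A_{\rm te})$, the first time at which $\theta\ge z_p\|w\|$. Put $N=1+z_p\|\hat w\|$, so that $N\Delta_n\to1$. For any $s_0>0$, Proposition 4(C) and (9) give
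$$
\theta(t)-z_p\|w(t)\|=1-N(1-L(t))+o(1)\qquad\text{uniformly in }t\ge s_0\ell. \tag{11}
$$
Consider any subsequence on which $T<\infty$. Since $\mathcal A_{\rm te}(T)\ge p>p_{\rm fast}$, Lemma 8 forces $\liminf T/\ell>0$. So (11) applies at $T$, where its left side is zero by continuity. Therefore
$$
\frac{1-L(T)}{\Delta_n}\to1. \tag{12}
$$
On the other hand, (10) gives
$$
\frac{1-\theta_*}{\Delta_n}\to\omega. \tag{13}
$$

**The case $\omega>1$.** At all times $1-L\ge\min(1-\theta_0,1-\theta_*)$. After division by $\Delta_n$, both entries of this minimum have limits in $(1,\infty]$, by $\theta_0<\delta_p$ and (13). This contradicts (12), so $T=\infty$ eventually.

**The case $\omega<1$.** Here $\theta_*\to1-\beta\ge\delta_p>\theta_0$, so $L$ increases to $\theta_*$. Since $1-N(1-\theta_*)\to1-\omega>0$, letting $t\to\infty$ in (11) shows that $T$ is finite. By (12) and (13), $L(T)\to\delta_p$ and
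$$
\theta_*-L(T)\simeq(1-\omega)\Delta_n\simeq1-\beta_n-\delta_{n,p}.
$$
Substituting into (2), with $r\ell\simeq1-\beta_n$, gives
$$
T/\ell=(1+o(1))\,H_{\delta_{n,p}}(\beta_n)+o(1).
$$
Under (U), $H_{\delta_{n,p}}(\beta_n)\to H_{\delta_p}(\beta)>0$. Under (E), $\Delta_n\simeq\sqrt\rho/z_p$, so $H_{\delta_{n,p}}(\beta_n)\simeq\log\Delta_n^{-1}\simeq\frac12\log\rho^{-1}$. $\square$

### B.5 Proof of Theorem 3

**Test accuracy.** If $t_n\to t<\infty$, then (8)–(10) give $\theta(t_n)\to\theta_0$ and $\|w(t_n)\|^2\to V(t)$. Since $V$ is continuous and positive, this is the stated uniform convergence.

**Moments of the margins.** Fix $t$ and let $X=\operatorname{diag}(Y)Z$, so that $B=X^\top X/n$ and $a=X^\top\mathbf 1/n$. The training margins form the vector $M=\theta\mathbf 1+Xw$. Their empirical mean and variance are
$$
\bar M=\theta+a^\top w,\qquad S^2=w^\top Bw-(a^\top w)^2 .
$$
By (9), the polarized form of (8), and $\lambda\to0$,
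$$
a^\top w\to I_1(t):=\gamma h_0\int(1-e^{-tx})\,\mu_\gamma(dx),
$$
$$
w^\top Bw\to I_2(t):=\int\big[\sigma^2xe^{-2tx}+\gamma h_0^2(1-e^{-tx})^2\big]\mu_\gamma(dx).
$$
Cauchy–Schwarz, $\gamma\le1$ and $\sigma>0$ give $I_2>I_1^2$.

**Training accuracy.** We now return to the random sequence, for which $\bar M\to\theta_0+I_1$ and $S^2\to I_2-I_1^2$ in probability. The matrix $X$ is standard Gaussian and independent of $w_0$. Let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$. Replacing $X$ by $OX$ preserves its law. It also leaves $B$, $a$, and hence the entire trajectory unchanged, and it sends $M$ to $OM$.

Choosing $O$ uniformly and independently shows that $M$ has the law of $\bar M\mathbf 1+S\tilde G$. Here $\tilde G$ is an independent standard Gaussian vector, recentered and rescaled to empirical mean zero and variance one. The law of large numbers and the Glivenko–Cantelli theorem give
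$$
\mathcal A_{\rm tr}(t)\to\Phi\Big(\frac{\theta_0+I_1(t)}{\sqrt{I_2(t)-I_1(t)^2}}\Big)\qquad\text{in probability}.
$$
As $t\to\infty$, we have $I_1\to\gamma h_0$ and $I_2\to\gamma h_0^2$. The right side therefore tends to $P_\gamma$, also when $\gamma=1$. Choose $t$ for which it exceeds $p'$. $\square$
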